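**PAPER**

Claude

*Autonomous unpublished manuscript*

# Linear-Size Reformulation of 1-Norm Ranking SVM with an Optimal Size–Accuracy Tradeoff

**SUMMARY** The soft margin 1-norm Ranking SVM is a linear program over all $pn$ pairs of $p$ positive and $n$ negative instances. With parameter $\nu$, it attains empirical AUC score $1-\nu$ at its optimal margin $\rho^*$. Suehiro, Hatano and Takimoto gave a reformulation with $O(m)$ constraints, $m=p+n$, that attains $(1-\sqrt\nu)^2$ at margin $\rho^*-\Delta$, where $\Delta$ is the slack penalty of the original problem. In this paper, we remove almost all of both losses while keeping the size linear. Our linear program attains $1-(1+\varepsilon)\nu$ at margin $\rho^*-\varepsilon\Delta$, and it has $O(m\log(2/\varepsilon))$ constraints for every $m^{-1/5}\le\varepsilon\le1$, uniformly in $\nu$. We prove a matching lower bound for small $\varepsilon$ and large samples. We also show that linear programs which treat all instances alike, with $k$ thresholds per instance, have optimal ranking error $\nu^{k/(k+1)}$, up to a factor depending only on $k$.

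***key words:*** *bipartite ranking, AUC, Ranking SVMs, extended formulations, quantile summaries*

## 1. Introduction

In bipartite ranking, a learner receives positive and negative instances and looks for a real-valued function that places the positive ones above the negative ones. The usual measure of success is the AUC, the fraction of positive–negative pairs that are ordered correctly. The Ranking SVM regards each pair as one example for a large margin classifier. When the 1-norm of the weight vector is regularized, it is a linear programming (LP) problem. Its drawback is that $m=p+n$ instances produce $pn$ constraints.

Suehiro, Hatano and Takimoto [18] reduced the number of constraints to $O(m)$ by restricting the dual variables to product distributions. For hard margins nothing is lost. For soft margins there are two losses. First, the bound on the fraction of pairs that miss the margin grows from $\nu$ to $2\sqrt\nu-\nu$. Second, the guaranteed margin drops from the optimal margin $\rho^*$ to $\rho^*-\Delta$, where $\Delta$ is the slack penalty at the original optimum. For $\nu=0.01$, the guaranteed score falls from $0.99$ to $0.81$.

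In this paper, we show that a linear number of constraints suffices to come arbitrarily close to the original guarantee. Table 1 summarizes the results.

**Table 1** Guarantees of the formulations. The constraints on the weight vector alone are not counted.

| formulation | constraints | empirical AUC score | at margin |
|---|---|---|---|
| original | $O(pn)$ | $1-\nu$ | $\rho^*$ |
| [18] | $O(m)$ | $1-2\sqrt\nu+\nu$ | $\rho^*-\Delta$ |
| Theorem 2 | $O(km)$ | $1-(k+1)\nu^{k/(k+1)}+k\nu$ | $\rho^*-\Delta$ |
| **Theorem 6** ($\varepsilon\ge m^{-1/5}$) | $O(m\log(2/\varepsilon))$ | $1-(1+\varepsilon)\nu$ | $\rho^*-\varepsilon\Delta$ |

We first determine how far the approach of [18] can go. Using $k$ bias terms in place of one improves the exponent of $\nu$ from $1/2$ to $k/(k+1)$. This exponent is optimal in a broad class of LP problems that process every instance in the same way and add up the results. Within that class, a bounded number of constraints per instance cannot give error $O(\nu)$.

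Our main reformulation therefore leaves this class. It compresses the scores of each label into a short weighted list and applies the pairwise loss to the two lists. Since the scores depend on the unknown weight vector, the compression is carried out inside the LP problem by linear constraints. We then prove that the resulting guarantee requires $\Omega(m\log(1/\varepsilon))$ inequalities, whatever auxiliary variables and objective are used. In particular, $\varepsilon$ cannot be set to zero at linear size.

There is a good deal of earlier work on the quadratic number of pairs. Joachims [10] and Chapelle and Keerthi [6] use sorting to handle pairwise losses quickly within iterative solvers. These are algorithms rather than small LP formulations. Brefeld and Scheffer [5] cluster the constraints, and Ataman et al. [3] use chunking. Norton and Uryasev [15] interpret the pairwise hinge loss as a buffered AUC, and the recent formulation of Shiina et al. [17] for that criterion still has one variable per pair. Kotłowski et al. [12] and Agarwal [1] bound the ranking regret by that of univariate losses, and Lyu and Ying [14] give a univariate surrogate for the AUC risk. These results do not compare the solution with that of the 1-norm Ranking SVM. To our knowledge, the guarantee of [18] was the best known for an LP problem of linear size.

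Our tools have the following origins. The linear relaxation of a comparator is due to Goemans [8], who used it for the permutahedron; see also Kaibel and Pashkovich [11]. Keeping one half of a sorted buffer and thinning the other half is the basic relative compactor described by Cormode et al. [7]. Deterministic summaries with relative error were given by Zhang and Wang [19], and Gupta and Zane [9] used relative error quantiles to count inversions. Our size lower bound combines face counting, as in [8], with the standard volume argument for piecewise linear approximation of strongly convex functions (see, e.g., [13]).

Sections 2 and 3 fix the notation and recall the known formulations. Section 4 treats several bias terms. Section 5 gives the main reformulation, and Sect. 6 proves that its size is optimal. Section 7 concludes. The Appendix covers the 2-norm case.

## 2. Preliminaries

A sample $S$ consists of positive instances $\boldsymbol x_1^+,\dots,\boldsymbol x_p^+$ and negative instances $\boldsymbol x_1^-,\dots,\boldsymbol x_n^-$ in $\mathbb R^N$. We write $m=p+n$, $[1,q]=\{1,\dots,q\}$, $M=[1,p]\times[1,n]$ and $(x)_+=\max\{x,0\}$. As in [18], the weight vector $\boldsymbol w$ ranges over the probability simplex $\mathcal P_N$.

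Throughout, the *scores* of the instances are
$$a_i=-\boldsymbol w\cdot\boldsymbol x_i^+/2,\qquad b_j=\boldsymbol w\cdot\boldsymbol x_j^-/2 .$$
They are linear in $\boldsymbol w$, and the pair $(i,j)$ has margin $\boldsymbol w\cdot(\boldsymbol x_i^+-\boldsymbol x_j^-)/2=-(a_i+b_j)$. The empirical AUC score and the hinge loss at $\rho\in\mathbb R$ are
$$\mathrm{AUC}_{S,\rho}(\boldsymbol w)=\frac1{pn}\sum_{(i,j)\in M}I(\rho+a_i+b_j\le0),$$
$$H(\boldsymbol w,\rho)=\frac1{pn}\sum_{(i,j)\in M}(\rho+a_i+b_j)_+,$$
where $I$ is the indicator function. A high empirical score at a large positive margin yields a high true AUC through margin bounds [18, Theorem 1], so we study the empirical score only.

For $\rho\le\tau$, every pair with a positive loss at $\rho$ gains $\tau-\rho$ when $\rho$ is raised to $\tau$. Hence
$$H(\boldsymbol w,\tau)-H(\boldsymbol w,\rho)\ \ge\ (\tau-\rho)\bigl(1-\mathrm{AUC}_{S,\rho}(\boldsymbol w)\bigr).\tag{1}$$

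Our lower bounds hold already for $N=1$. In this case $\boldsymbol w=1$, and a sample is an arbitrary pair of vectors $(\boldsymbol a,\boldsymbol b)$. An *LP formulation* is then a problem
$$\max_{\boldsymbol y}\ \boldsymbol c\cdot\boldsymbol y\quad\text{sub.to}\quad A\boldsymbol y\le f(\boldsymbol a,\boldsymbol b),\quad A'\boldsymbol y=f'(\boldsymbol a,\boldsymbol b)\tag{2}$$
that has an optimal solution for every sample. The maps $f,f'$ are affine. The objects $A,A',\boldsymbol c,f,f'$ may depend on $p$, $n$ and the parameters, but not on the sample. Every LP problem below has this form when $N=1$.

## 3. 1-Norm Ranking SVM

Let $\nu\in(0,1]$. The original problem is the following.

**OP 1: Soft Margin 1-norm Ranking SVM**
$$\begin{aligned}\gamma^*=\max_{\rho,\boldsymbol w,\boldsymbol\xi}\ &\rho-\frac1{\nu pn}\sum_{(i,j)\in M}\xi_{ij}\\ \text{sub.to}\ \ &\xi_{ij}\ge\rho+a_i+b_j,\quad \xi_{ij}\ge0,\quad (i,j)\in M,\\ &\boldsymbol w\in\mathcal P_N.\end{aligned}$$

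Equivalently, $\gamma^*$ is the maximum of $\rho-H(\boldsymbol w,\rho)/\nu$. We fix any maximizer $(\rho^*,\boldsymbol w^*)$ and put
$$\Delta=H(\boldsymbol w^*,\rho^*)/\nu=\rho^*-\gamma^*\ge0 .$$
The one-sided derivatives in $\rho$ give the familiar $\nu$-property [16]. Under $\boldsymbol w^*$, at most $\nu pn$ pairs have margin less than $\rho^*$, and at least $\nu pn$ pairs have margin at most $\rho^*$. In particular, $\mathrm{AUC}_{S,\rho^*}(\boldsymbol w^*)\ge1-\nu$.

The reformulation of [18] has a parameter $\nu^+\in[\nu,1]$ and one bias term $\theta$.

**OP 2: $\mathrm{OPT}_{\rm soft}(\nu^+)$**
$$\begin{aligned}\hat\gamma=\max\ &\rho-\frac1{2\nu^+p}\sum_i\xi_i^+-\frac{\nu^+}{2\nu n}\sum_j\xi_j^-\\ \text{sub.to}\ \ &\xi_i^+\ge\rho+2a_i-\theta,\quad i\in[1,p],\\ &\xi_j^-\ge\rho+2b_j+\theta,\quad j\in[1,n],\\ &\boldsymbol w\in\mathcal P_N,\quad\boldsymbol\xi^+,\boldsymbol\xi^-\ge\boldsymbol0.\end{aligned}$$

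**Theorem 1** ([18], Theorem 3 and the discussion after Corollary 4). *An optimal solution of* OP 2 *satisfies*
$$\mathrm{AUC}_{S,\hat\rho}(\hat{\boldsymbol w})\ge1-\nu^+-\frac\nu{\nu^+}+\nu,\qquad\hat\rho\ge\hat\gamma\ge\gamma^*=\rho^*-\Delta .$$

The first bound is largest for $\nu^+=\sqrt\nu$, where it equals $(1-\sqrt\nu)^2$.

## 4. Reformulation with Several Bias Terms

In this section, we let one weight vector serve $k$ values of $\nu^+$ at once. For $r\in[1,k]$, put $\alpha_r=\nu^{r/(k+1)}$ and $\beta_r=\nu/\alpha_r$.

**OP 3: $\mathrm{OPT}_{\rm bias}(k)$**
$$\begin{aligned}\hat\gamma=\max\ &\gamma\\ \text{sub.to}\ \ &t_r+\frac1{\alpha_rp}\sum_i\xi^+_{ri}+u_r+\frac1{\beta_rn}\sum_j\xi^-_{rj}\le-\gamma,\quad r\in[1,k],\\ &\xi^+_{ri}\ge a_i-t_r,\quad r\in[1,k],\ i\in[1,p],\\ &\xi^-_{rj}\ge b_j-u_r,\quad r\in[1,k],\ j\in[1,n],\\ &\boldsymbol w\in\mathcal P_N,\quad\boldsymbol\xi^+,\boldsymbol\xi^-\ge\boldsymbol0.\end{aligned}$$

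For $k=1$, this is $\mathrm{OPT}_{\rm soft}(\sqrt\nu)$ after a change of variables.

**Theorem 2.** *An optimal solution of* OP 3 *satisfies $\hat\gamma\ge\gamma^*$ and*
$$\mathrm{AUC}_{S,\hat\gamma}(\hat{\boldsymbol w})\ge1-(k+1)\nu^{k/(k+1)}+k\nu .$$

*Proof.* Write $A_r=t_r+\sum_i\xi^+_{ri}/(\alpha_rp)$ and $B_r=u_r+\sum_j\xi^-_{rj}/(\beta_rn)$.

First take $\boldsymbol w=\boldsymbol w^*$ and minimize each $A_r$ and $B_r$. By LP duality, $A_r=\sum_id_i^+a_i$ and $B_r=\sum_jd_j^-b_j$ for probability vectors with $d_i^+\le1/(\alpha_rp)$ and $d_j^-\le1/(\beta_rn)$. As in [18], $d_i^+d_j^-\le1/(\nu pn)$, and so
$$A_r+B_r=\sum_{i,j}d_i^+d_j^-(a_i+b_j)\le-\rho^*+H(\boldsymbol w^*,\rho^*)/\nu=-\gamma^* .$$
Thus $\hat\gamma\ge\gamma^*$.

Next take an optimal solution. If $c>0$ of the $a_i$ exceed $A_r$, then
$$\alpha_rp(A_r-t_r)=\sum_i\xi_{ri}^+>c(A_r-t_r).$$
Since $A_r\ge t_r$, this forces $c<\alpha_rp$. Likewise, at most $\beta_rn$ of the $b_j$ exceed $B_r$. A pair with margin less than $\hat\gamma$ satisfies, for every $r$, either $a_i>A_r$ or $b_j>B_r$.

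Sort both score vectors in decreasing order, and represent $(i,j)$ by the cell $(\frac{i-1}p,\frac ip]\times(\frac{j-1}n,\frac jn]$. The cells of the pairs with margin less than $\hat\gamma$ lie in
$$\{(x,y)\in(0,1]^2:\ x\le\alpha_r\text{ or }y\le\beta_r\text{ for every }r\}.$$
With $\alpha_0=1$, this set has area
$$\alpha_k+\sum_{r=1}^k(\alpha_{r-1}-\alpha_r)\beta_r=(k+1)\nu^{k/(k+1)}-k\nu.\qquad\square$$

We now show that the exponent cannot be improved by a cleverer formulation of the same kind. We call an LP formulation *instance-wise of order $k$* if its variables split as $(\boldsymbol g,\boldsymbol y_1,\dots,\boldsymbol y_p)$ so that the following conditions hold.

1. For each $i$, there are constraints $(a_i,\boldsymbol y_i)\in P(\boldsymbol g)$. The polyhedron $P(\boldsymbol g)$ does not depend on $i$, and for every $\boldsymbol g$ it has at most $k$ minimal faces (vertices, if it is pointed).
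2. The objective and all other constraints involve the vectors $(a_i,\boldsymbol y_i)$ only through their sum.

No restriction is placed on $\boldsymbol g$ or on the treatment of the negative instances. OP 2 has order $1$. OP 3 has order $k$, since a vertex of $\{(a,\boldsymbol\xi):\xi_r\ge(a-t_r)_+,\ r\in[1,k]\}$ has $a=t_r$ for some $r$ and is determined by $a$. In general, $c$ inequalities per instance give order at most $2^c$.

**Theorem 3.** *Let $p,n\ge6k/\nu$. Suppose that the optimal value $\hat\gamma$ of an instance-wise formulation of order $k$ satisfies $\hat\gamma\ge\gamma^*$ and $\mathrm{AUC}_{S,\hat\gamma}(1)\ge1-\eta$ for every sample with $N=1$. Then*
$$\eta\ge\frac{\nu^{k/(k+1)}}{24k}.$$

*Proof.* Let $\delta=(\nu/(3k))^{1/(k+1)}$. Choose scores in $\{0,\dots,k\}$ so that, for each $l$ in this set, exactly $\lfloor\delta^lp\rfloor$ of the $a_i$ and $\lfloor\delta^ln\rfloor$ of the $b_j$ are at least $l$. Since
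$$(a_i+b_j-k)_+=\sum_{l=1}^kI(a_i\ge l)\,I(b_j\ge k+1-l),$$
we have $H(1,-k)\le k\delta^{k+1}=\nu/3$. Hence $\hat\gamma\ge\gamma^*\ge-k-1/3$.

Take an optimal solution, and choose a point $\boldsymbol v_r$ in each minimal face of $P(\boldsymbol g)$. There are at most $k$ such points. So for some $l\in\{0,\dots,k\}$, none of them has its first coordinate in $(l-\frac12,l+\frac12)$. Let $J=\{i:a_i\ge l\}$, and let $\bar{\boldsymbol v}$ be the average of $(a_i,\boldsymbol y_i)$ over $J$. We can write
$$\bar{\boldsymbol v}=\sum_r\kappa_r\boldsymbol v_r+\boldsymbol v_\infty,$$
where $\boldsymbol\kappa$ is a probability vector and $\boldsymbol v_\infty$ is in the recession cone of $P(\boldsymbol g)$.

Divide the $\boldsymbol v_r$ into those with first coordinate at least $l+\frac12$ and those with first coordinate at most $l-\frac12$. One group has total weight at least $\frac12$. Let $\boldsymbol v'$ be its weighted average. Then both $\boldsymbol v'$ and $\boldsymbol v''=2\bar{\boldsymbol v}-\boldsymbol v'$ lie in $P(\boldsymbol g)$. The first coordinate of $\bar{\boldsymbol v}$ is at least $l$, so one of $\boldsymbol v',\boldsymbol v''$ has first coordinate at least $l+\frac12$.

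Replace the vectors $(a_i,\boldsymbol y_i)$, $i\in J$, by $\lfloor|J|/2\rfloor$ copies each of $\boldsymbol v'$ and $\boldsymbol v''$, and one copy of $\bar{\boldsymbol v}$ if $|J|$ is odd. Their sum is unchanged. We obtain a new sample with a feasible solution of the same value, so its optimal value is at least $-k-1/3$. On the other hand, $\delta^k\min\{p,n\}\ge2$, and therefore at least
$$\lfloor\delta^lp/2\rfloor\,\lfloor\delta^{k-l}n\rfloor\ge\delta^kpn/8$$
of its pairs have margin at most $-k-1/2$. Thus $\eta\ge\delta^k/8\ge\nu^{k/(k+1)}/(24k)$. $\square$

For $k=1$, this shows that the square root in Theorem 1 is a property of OP 2 itself, for every fixed $\nu^+$.

## 5. Linear-Size Reformulation of the Soft Margin 1-Norm Ranking SVM

In view of Theorem 3, we now let the scores of different instances interact.

### 5.1 Compressing the Scores

A *list* $X$ is a finite collection of items $(x,\omega)$ with value $x$ and weight $\omega>0$. Define
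$$T_X(t)=\sum_{(x,\omega)\in X}\omega\,I(x>t),\qquad\Pi_X(t)=\sum_{(x,\omega)\in X}\omega\,(x-t)_+=\int_t^\infty T_X(t')\,dt' .$$

We transform lists by two kinds of gates. Each gate consumes two items $(x,\omega),(y,\omega)$ of equal weight.

- A *comparator* produces $(u,\omega),(v,\omega)$, subject to $u\ge x$, $u\ge y$ and $u+v=x+y$.
- A *merger* produces the single item $(u,2\omega)$, subject to $u\ge x$ and $u\ge y$.

A *network* is a fixed sequence of gates. Its wiring and weights do not depend on the values, so it is a system of linear constraints on the values. For every input, one feasible assignment is the *tight* assignment, in which $u=\max\{x,y\}$ at every gate.

We use the theorem of Ajtai, Komlós and Szemerédi [2]: for every $q\ge2$, there is a network of $O(q\log q)$ comparators whose tight assignment sorts any $q$ inputs.

**Lemma 4.** *For all integers $q,s\ge1$, there is a network with $q$ inputs of weight $1$, $O(q\log(2s))$ gates and $O(s\log^3(2q))$ outputs that has the following properties. For every input list $X$ and every $t\in\mathbb R$, the output list $\tilde X$ satisfies*

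(i) *$\Pi_{\tilde X}(t)\ge\Pi_X(t)$ under every feasible assignment;*

(ii) *$\Pi_{\tilde X}(t)\le e^{1/s}\,\Pi_X(t)$ under the tight assignment.*

*Proof.* The network works in rounds $\ell=1,2,\dots$. Let $s_\ell=\ell^2s$, and let $q_{\ell-1}$ be the number of items before round $\ell$. Their weights belong to $\{1,2,4,\dots,2^{\ell-1}\}$. If $q_{\ell-1}\le8\ell s_\ell$, we stop. Otherwise round $\ell$ is as follows.

1. Split the items of each weight into blocks of size $4s_\ell$, leaving fewer than $4s_\ell$ items of that weight untouched.
2. Apply a sorting network to each block, with the outputs in decreasing order.
3. In each block, keep the first $2s_\ell$ outputs, and apply mergers to consecutive pairs of the other $2s_\ell$ outputs.

Fewer than $4\ell s_\ell<q_{\ell-1}/2$ items are untouched, and every block shrinks by a quarter. Hence $q_\ell\le\frac78q_{\ell-1}$. The number $L$ of rounds is at most $\log_{8/7}q$, and there are at most $8(L+1)^3s$ outputs. The number of gates is
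$$O\Bigl(\sum_{\ell\ge1}(7/8)^{\ell-1}q\log(4\ell^2s)\Bigr)=O(q\log(2s)).$$

To prove (i), it suffices to consider one gate. For a comparator,
$$\begin{aligned}(u-t)_++(v-t)_+&\ge\max\{0,\ u-t,\ u+v-2t\}\\&\ge\max\{0,\ x-t,\ y-t,\ x+y-2t\}=(x-t)_++(y-t)_+ .\end{aligned}$$
For a merger, $2(u-t)_+\ge(x-t)_++(y-t)_+$.

To prove (ii), consider a block in round $\ell$ whose items have weight $\omega$, and suppose that $c$ of its values exceed $t$. Under the tight assignment, these occupy the first $c$ positions after sorting. If $c\le2s_\ell$, the weight above $t$ remains $\omega c$. Otherwise at most one merged pair has one value above $t$ and one value at most $t$. The weight above $t$ then becomes at most
$$\omega(c+1)\le\Bigl(1+\frac1{2s_\ell}\Bigr)\omega c.$$
Adding over the blocks and multiplying over the rounds gives
$$T_{\tilde X}(t)\le\prod_{\ell\ge1}\Bigl(1+\frac1{2\ell^2s}\Bigr)T_X(t)\le e^{\pi^2/(12s)}\,T_X(t)\le e^{1/s}\,T_X(t).$$
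Integration yields (ii). $\square$

Property (i) is needed because an LP solver is free to choose an assignment that is not tight.

### 5.2 The Reformulation and Its Guarantee

Let $0<\varepsilon\le1$. We assume $(1+\varepsilon)\nu\le1$, since otherwise the desired AUC bound is vacuous. Put
$$\lambda=\varepsilon/3,\qquad s=\lceil4/\lambda^2\rceil,\qquad\nu'=(1+\lambda)\nu,\qquad\mu=(1+\lambda^2)\nu' .$$
We apply the network of Lemma 4 to $a_1,\dots,a_p$, and another such network to $b_1,\dots,b_n$. Denote their outputs by $(\tilde a_i,\omega_i^+)$, $i\in[1,\tilde p]$, and $(\tilde b_j,\omega_j^-)$, $j\in[1,\tilde n]$. Let $\tilde M=[1,\tilde p]\times[1,\tilde n]$.

**OP 4: $\mathrm{OPT}_{\rm lin}(\varepsilon)$**
$$\begin{aligned}\hat\gamma=\max\ &\tau-\Xi\\ \text{sub.to}\ \ &\text{the gate constraints of the two networks},\\ &\xi_{ij}\ge\tau+\tilde a_i+\tilde b_j,\quad\xi_{ij}\ge0,\quad(i,j)\in\tilde M,\\ &\Xi=\frac1{\mu pn}\sum_{(i,j)\in\tilde M}\omega_i^+\omega_j^-\xi_{ij},\\ &\rho=\tau-\lambda\Xi,\qquad\boldsymbol w\in\mathcal P_N.\end{aligned}$$

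The reported margin $\rho$ lies slightly below the threshold $\tau$ of the hinge loss. This shift will turn an approximation of the loss into a bound on the number of margin errors.

**Lemma 5.** *Every feasible solution of* OP 4 *satisfies $H(\boldsymbol w,\tau)\le\mu\Xi$. Conversely, every $(\boldsymbol w,\tau)\in\mathcal P_N\times\mathbb R$ extends to a feasible solution with $\Xi\le H(\boldsymbol w,\tau)/\nu'$.*

*Proof.* For two lists, let
$$G(X,Y)=\sum_{(x,\omega)\in X}\ \sum_{(y,\omega')\in Y}\omega\omega'(\tau+x+y)_+ .$$
Then
$$G(X,Y)=\sum_{(y,\omega')\in Y}\omega'\,\Pi_X(-\tau-y)=\sum_{(x,\omega)\in X}\omega\,\Pi_Y(-\tau-x).$$
For the input lists, $G(X,Y)=pnH(\boldsymbol w,\tau)$. Replacing one list at a time and using Lemma 4(i), we get
$$G(X,Y)\le G(\tilde X,Y)\le G(\tilde X,\tilde Y)\le\mu pn\,\Xi .$$
For the converse, take the tight assignments and the smallest feasible $\xi_{ij}$. By Lemma 4(ii), applied in the same way, $\mu\Xi\le e^{2/s}H(\boldsymbol w,\tau)$. Finally, $e^{2/s}\le e^{\lambda^2/2}\le1+\lambda^2$. $\square$

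Our main result is the following.

**Theorem 6.** *Apart from $\boldsymbol w\in\mathcal P_N$,* OP 4 *has*
$$O\bigl(m\log(2/\varepsilon)+\varepsilon^{-4}\log^6m\bigr)$$
*variables and constraints, with an absolute implied constant. It has an optimal solution, and every optimal solution satisfies*
$$\mathrm{AUC}_{S,\hat\rho}(\hat{\boldsymbol w})\ge1-(1+\varepsilon)\nu\qquad\text{and}\qquad\hat\rho\ge\rho^*-\varepsilon\Delta.\tag{3}$$
*Moreover, $\hat\rho\ge\hat\gamma\ge\gamma^*$.*

*Proof.* Each gate contributes $O(1)$ variables and constraints, and $|\tilde M|=O(s^2\log^6m)$. The size bound follows from Lemma 4.

Note that $\mu\le(1+\lambda)^2\nu\le(1+\varepsilon)\nu\le1$. By Lemma 5, the problem is feasible, and its objective is at most
$$\tau-H(\boldsymbol w,\tau)\le\max_{i,j}(-a_i-b_j).$$
The right-hand side is bounded on $\mathcal P_N$, so an optimal solution exists. Lemma 5 also gives
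$$\hat\gamma\ge\tau-H(\boldsymbol w,\tau)/\nu'\qquad\text{for all }\boldsymbol w\in\mathcal P_N,\ \tau\in\mathbb R.\tag{4}$$
By definition, $\hat\rho=\hat\gamma+(1-\lambda)\hat\Xi\ge\hat\gamma$.

We first bound $\eta=1-\mathrm{AUC}_{S,\hat\rho}(\hat{\boldsymbol w})$. If $\hat\Xi=0$, then $\hat\rho=\hat\tau$ and $H(\hat{\boldsymbol w},\hat\rho)=0$, so $\eta=0$. Suppose that $\hat\Xi>0$. Applying (4) to $(\hat{\boldsymbol w},\hat\rho)$ gives
$$H(\hat{\boldsymbol w},\hat\rho)\ge(1-\lambda)\nu'\hat\Xi.$$
By (1) and Lemma 5,
$$\eta\,\lambda\hat\Xi\le H(\hat{\boldsymbol w},\hat\tau)-H(\hat{\boldsymbol w},\hat\rho)\le(1+\lambda^2)\nu'\hat\Xi-(1-\lambda)\nu'\hat\Xi=\lambda(1+\lambda)\nu'\hat\Xi .$$
Therefore $\eta\le(1+\lambda)^2\nu\le(1+\varepsilon)\nu$.

Next we bound the margin. Applying (4) to $(\boldsymbol w^*,\rho^*)$ gives
$$\hat\gamma\ge\rho^*-\frac\Delta{1+\lambda}\ge\gamma^*.\tag{5}$$
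On the other hand, the optimality of $\gamma^*$ and Lemma 5 give
$$\rho^*-\Delta\ge\hat\tau-H(\hat{\boldsymbol w},\hat\tau)/\nu\ge\hat\gamma-(\mu/\nu-1)\hat\Xi .$$
Together with (5), this yields $(\mu/\nu-1)\hat\Xi\ge\lambda\Delta/(1+\lambda)$. Since $\mu/\nu-1=\lambda+\lambda^2+\lambda^3\le\lambda/(1-\lambda)$, we obtain
$$\hat\Xi\ge\frac{1-\lambda}{1+\lambda}\,\Delta.$$
Using (5) once more,
$$\hat\rho=\hat\gamma+(1-\lambda)\hat\Xi\ge\rho^*-\frac{1-(1-\lambda)^2}{1+\lambda}\,\Delta\ge\rho^*-2\lambda\Delta\ge\rho^*-\varepsilon\Delta.\qquad\square$$

Since $m^{4/5}\log^6m=O(m)$, we have the following consequence.

**Corollary 7.** *For $\varepsilon\ge m^{-1/5}$, the guarantee* (3) *is attained with $O(m\log(2/\varepsilon))$ variables and constraints besides $\boldsymbol w\in\mathcal P_N$. For fixed $\varepsilon$, this number is $O(p+n)$, uniformly in $\nu$ and in the sample.*

For fixed $\varepsilon$, OP 4 thus has the same order of size as OP 2. It is a single LP problem, and it requires no search over $\nu^+$. Its AUC bound is strictly better than that of Theorem 1 whenever $\varepsilon<2(\nu^{-1/2}-1)$, and its bound on the loss of margin is smaller by the factor $\varepsilon$. For $\nu=0.01$ and $\varepsilon=0.1$, it guarantees $0.989$ at margin $\rho^*-0.1\Delta$, compared with $0.81$ at margin $\rho^*-\Delta$.

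The size bound is asymptotic, and the constants are large, particularly those of [2]. With Batcher's simple sorting networks [4], which have $O(q\log^2q)$ comparators, the same proof gives $m\log^2(2/\varepsilon)$ in place of $m\log(2/\varepsilon)$.

## 6. A Matching Lower Bound on the Size

In this section, we consider an arbitrary LP formulation (2) in which one variable $\rho$ is designated as the margin. We assume neither symmetry nor any relation between its objective and the hinge loss. Variables and equations are not counted. By exchanging the two classes, we may assume $p\ge n$.

**Theorem 8.** *Let $0<\nu\le1/2$, $0<\varepsilon\le1/12$ and $p\ge n\ge1/(\varepsilon\nu)$. Suppose that an LP formulation has $K$ inequalities and that, for every sample with $N=1$, each of its optimal solutions satisfies* (3). *Then*
$$K\ge\frac{p-1}2\log_2\frac1{2800\,\varepsilon}-\frac12\log_2(ep).$$

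*Proof.* Fix $b_j=\ln(\nu n/j)$ for $j\in[1,n]$, and let $\boldsymbol a$ range over the cube $Q=[0,\frac12]^p$. Put
$$\Lambda(\boldsymbol a)=\ln\Bigl(\frac1p\sum_{i=1}^pe^{a_i}\Bigr).$$
We first show that every optimal solution satisfies
$$-\varepsilon\le\hat\rho+\Lambda(\boldsymbol a)\le2\varepsilon.\tag{6}$$

We have $a_i+b_j\ge t$ if and only if $j\le\nu ne^{a_i-t}$. So the fraction of pairs with $a_i+b_j\ge t$ is at most $\nu e^{\Lambda-t}$. For $t=-\rho^*$, this fraction is at least $\nu$ by the $\nu$-property, and hence $\rho^*\ge-\Lambda$. Also,
$$H(1,-\Lambda)\le\int_\Lambda^\infty\nu e^{\Lambda-t}\,dt=\nu,$$
and hence $\gamma^*\ge-\Lambda-1$. The second part of (3) now gives
$$\hat\rho\ge(1-\varepsilon)\rho^*+\varepsilon\gamma^*\ge-\Lambda-\varepsilon .$$

For the other direction, let $t=\Lambda-2\varepsilon$. Since $\Lambda\ge0$, we have $a_i-t\le2/3<\ln2$, so $\nu ne^{a_i-t}<n$. For each $i$, at least $\nu ne^{a_i-t}-1$ indices $j$ therefore satisfy $a_i+b_j>t$. It follows that
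$$1-\mathrm{AUC}_{S,-t}(1)\ge\nu e^{2\varepsilon}-\frac1n\ge\nu(e^{2\varepsilon}-\varepsilon)>(1+\varepsilon)\nu .$$
The first part of (3) gives $\hat\rho<-t$. This proves (6).

For each $\boldsymbol a\in Q$, choose an optimal solution $\boldsymbol y(\boldsymbol a)$. Classify the points $\boldsymbol a$ by the set of inequalities that are tight at $\boldsymbol y(\boldsymbol a)$. There are at most $2^K$ classes.

Let $\boldsymbol a,\boldsymbol a'$ belong to one class, with tight set $J$. The average of $\boldsymbol y(\boldsymbol a)$ and $\boldsymbol y(\boldsymbol a')$ is feasible for the sample $(\boldsymbol a+\boldsymbol a')/2$ and is tight on $J$. Take an optimal dual solution for $\boldsymbol a$. Its multipliers for the inequalities outside $J$ vanish. It is dual feasible for every sample, because the sample enters only the right-hand sides of (2). By complementary slackness, the averaged solution is optimal for $(\boldsymbol a+\boldsymbol a')/2$. Applying (6) to the three solutions gives
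$$\frac{\Lambda(\boldsymbol a)+\Lambda(\boldsymbol a')}2-\Lambda\Bigl(\frac{\boldsymbol a+\boldsymbol a'}2\Bigr)\le3\varepsilon.\tag{7}$$

Let $\boldsymbol u=\boldsymbol a-\boldsymbol a'$, and let $\boldsymbol u_\perp$ be its component orthogonal to the all-ones vector $\boldsymbol1$. At a point $\boldsymbol z\in Q$, put $d_i=e^{z_i}/\sum_he^{z_h}$, so that $d_i\ge1/(\sqrt e\,p)$. The second derivative of $\Lambda$ at $\boldsymbol z$ in the direction $\boldsymbol u$ is the variance
$$\min_{c\in\mathbb R}\sum_id_i(u_i-c)^2\ge\frac{\|\boldsymbol u_\perp\|_2^2}{\sqrt e\,p}.$$
So the left-hand side of (7) is at least $\|\boldsymbol u_\perp\|_2^2/(8\sqrt e\,p)$, and
$$\|\boldsymbol u_\perp\|_2^2\le24\sqrt e\,\varepsilon p\le40\varepsilon p.$$

Each class is therefore contained in a cylinder with axis parallel to $\boldsymbol1$, radius $\sqrt{40\varepsilon p}$ and height $\sqrt p/2$. A ball of radius $R$ in dimension $d$ has volume at most $(2\pi eR^2/d)^{d/2}$. Since the cylinders cover $Q$,
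$$2^{-p}\le2^K\cdot\frac{\sqrt p}2\Bigl(\frac{80\pi e\,\varepsilon p}{p-1}\Bigr)^{(p-1)/2}.$$
Using $320\pi e<2800$ and $(p/(p-1))^{p-1}\le e$, we obtain
$$1\le2^K\sqrt{ep}\,(2800\varepsilon)^{(p-1)/2},$$
which is the claim. $\square$

Combining this with Corollary 7, we obtain the optimal order of size.

**Corollary 9.** *Let $\nu\le1/2$, $m^{-1/5}\le\varepsilon\le10^{-4}$ and $\min\{p,n\}\ge1/(\varepsilon\nu)$. The least number of inequalities in an LP formulation whose optimal solutions always satisfy* (3) *is $\Theta(m\log(1/\varepsilon))$.*

A formulation that satisfies (3) with $\varepsilon=0$ also satisfies it with $\varepsilon=1/(\nu n)$. For $p=n$ and fixed $\nu\le1/2$, Theorem 8 shows that it needs $\Omega(m\log m)$ inequalities. Hence some loss is unavoidable at linear size.

## 7. Conclusion and Future Work

We have shown that an LP problem of linear size reproduces both the AUC guarantee and the margin of the soft margin 1-norm Ranking SVM to any fixed accuracy $\varepsilon$. In the range of Corollary 9, the necessary and sufficient number of inequalities per instance is $\Theta(\log(1/\varepsilon))$. We have also found the optimal exponent $k/(k+1)$ for instance-wise formulations, which explains the square root in the earlier guarantee.

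Our results concern the size of formulations, and we have not measured running times. Reducing the constants and the additive term in Theorem 6 is left for future work. It also remains open whether the score $1-\nu$ can be attained exactly at linear size if only the smaller margin $\gamma^*$ is required.

## Appendix: Linear-Size Reformulation of the Soft Margin 2-Norm Ranking SVM

The networks act only on the scores, so they can be used with other regularizers. Let $R(\boldsymbol w)=\|\boldsymbol w\|_2^2/(2\nu)$. After rescaling, the 2-norm problem of [18, OP 11] is as follows.

**OP 5: Soft Margin 2-norm Ranking SVM**
$$\max_{\rho\in\mathbb R,\ \boldsymbol w\in\mathbb R^N}\ \rho-H(\boldsymbol w,\rho)/\nu-R(\boldsymbol w).$$

Let $(\rho^*,\boldsymbol w^*)$ be an optimal solution, and put $\Delta=H(\boldsymbol w^*,\rho^*)/\nu$. The reformulation in [18] guarantees the score $(1-\sqrt\nu)^2$. We use the following convex quadratic program, with the parameters of Sect. 5.2.

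**OP 6: 2-norm $\mathrm{OPT}_{\rm lin}(\varepsilon)$**
$$\begin{aligned}\hat\gamma=\max\ &\tau-\Xi-R(\boldsymbol w)\\ \text{sub.to}\ \ &\text{the constraints of OP 4, with }\boldsymbol w\in\mathbb R^N.\end{aligned}$$

**Theorem 10.** OP 6 *obeys the size bound of Theorem 6 and has an optimal solution. Every optimal solution satisfies*
$$\mathrm{AUC}_{S,\hat\rho}(\hat{\boldsymbol w})\ge1-(1+\varepsilon)\nu,\qquad\hat\rho-R(\hat{\boldsymbol w})\ge\rho^*-R(\boldsymbol w^*)-\varepsilon\Delta .$$

*Proof.* Lemma 5 holds for all $\boldsymbol w\in\mathbb R^N$, with the same proof. The objective is therefore at most $\max_{i,j}(-a_i-b_j)-R(\boldsymbol w)$, which is bounded above. A feasible convex quadratic program with a finite optimal value attains it.

Inequality (4) becomes
$$\hat\gamma\ge\tau-H(\boldsymbol w,\tau)/\nu'-R(\boldsymbol w).$$
The proof of the AUC bound in Theorem 6 uses this only for $\boldsymbol w=\hat{\boldsymbol w}$, where the term $R(\hat{\boldsymbol w})$ cancels. The proof of the margin bound applies with $\rho^*$, $\hat\tau$ and $\hat\rho$ replaced, outside the arguments of $H$, by $\rho^*-R(\boldsymbol w^*)$, $\hat\tau-R(\hat{\boldsymbol w})$ and $\hat\rho-R(\hat{\boldsymbol w})$. $\square$
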